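# Convex parameterizations of the Gaussian multivariate regression likelihood: a classification and sharp lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian multivariate regression, the negative log-likelihood is not convex in the coefficient matrix $C$ and the error precision matrix $\Omega$. Zhu [2020] made it convex by passing to $(C\Omega,\Omega)$. This preserves the zero rows of $C$, but if $\Omega$ has $q_0$ nonzero entries per row, one nonzero coefficient becomes $q_0$ free parameters. We ask whether another parameterization can do better.

We characterize all data-independent maps from an open convex set onto the model that make the negative log-likelihood convex for every data set. Neither continuity nor injectivity is assumed. Up to an affine map and a linear change of the responses, each has coordinates $(CT,T)$, where $T$ is block triangular with symmetric positive definite diagonal blocks. We deduce that the worst-case factor $q_0$ cannot be reduced at all. Its average over the responses cannot be reduced by a factor of two, and the constant two is sharp.

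These counts are also statistical lower bounds. Consider fixed dimensions, an orthogonal design, and coefficients whose bound grows arbitrarily slowly. Allow any convex penalty that does not depend on the observed responses and gives a root-$n$ consistent estimator of $(C,\Omega)$. With $s$ nonzero coefficients, at least $s$ predictors and least favorable known supports, the best parameterization and penalty have asymptotic coefficient error $sq_0/n$. The nonconvex maximum likelihood estimator has error $s/n$.

## 1 Introduction

*Multivariate linear regression* relates several responses to a common set of predictors. When the errors are correlated, one would like to estimate the coefficient matrix $C$ and the error precision matrix $\Omega$ together, and to exploit zeros in both. Rothman et al. [2010] do so by adding entrywise penalties to the Gaussian likelihood. Their criterion is not convex. Drton and Richardson [2004] show that the likelihood can have several modes even when the zeros of $C$ are known.

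A change of variables can restore convexity. For one response, dividing the coefficients by the error standard deviation suffices [Olsen, 1978, Städler et al., 2010]. For several responses, Zhu [2020] uses $(C\Omega,\Omega)$, the natural parameter that also underlies Sohn and Kim [2012] and Yuan and Zhang [2014]. Zhu proves oracle recovery when $C$ has few nonzero rows, and notes that $(C\Omega^{1/2},\Omega^{1/2})$ gives convexity too. Cholesky factors provide a third choice, which suits chordal graphs [Zhang et al., 2013]. More recently, Liu and Yu [2024] apply natural parameters to covariate-dependent graphs, and Zhao and Feng [2026] prove that Zhu's loss is self-concordant. Zhao and Feng also stress that sparsity of $C\Omega$ differs from sparsity of $C$.

Each of these works studies particular parameterizations. So do the lower bounds for convex penalties of Celentano and Montanari [2022] and Tan et al. [2026], which concern least squares in fixed coordinates. Multimodality rules out a convex parameterization that preserves every zero pattern. It does not say which convex parameterizations exist, or how much sparsity the best one loses. To our knowledge, both questions were open.

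In this article, we answer them with three results. First, we classify the data-independent convex parameterizations of the full model. They fall into $2^{q-1}$ block patterns for $q$ responses, with Zhu's parameterization at one end and the Cholesky parameterization at the other. Redundant coordinates give nothing new. Second, we bound the number of free parameters that a nonzero coefficient occupies. Zhu's choice is exactly optimal in the worst case, and within a factor of two on average over the responses. Third, we show that this count determines the best error attainable with a convex penalty. This last result concerns jointly consistent estimators in fixed dimensions, with an orthogonal design and a growing bound on the coefficients.

The classification rests on a result about spaces of matrices (Lemma 3). The spaces that we obtain also appear in de Seguins Pazzis [2025], as the largest linear spaces of real matrices with only real eigenvalues. We start from an affine space and a trace inequality, which is a weaker hypothesis, and give a self-contained proof. The use of the trace form to bound such dimensions is found in Mathes et al. [1991]. The statistical bound borrows the Hunt–Stein device of averaging over translations.

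Section 2 gives the classification and the parameter counts. Section 3 gives the statistical bound. Section 4 evaluates the bounds on some graphs, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Models

Consider the model
$$Y=XC+E,$$
where $Y\in\mathbb R^{n\times q}$, $X\in\mathbb R^{n\times p}$, and the rows of $E$ are independent $N(0,\Omega^{-1})$ vectors. Write $\mathbb S^q_{++}$ for the symmetric positive definite matrices. Up to a constant, the average negative log-likelihood is
$$L_n(C,\Omega)=\frac1{2n}\operatorname{Tr}\{\Omega(Y-XC)^\top(Y-XC)\}-\frac12\log\det\Omega .$$
Norms and inner products of matrices are Frobenius.

**Definition.** A *convex parameterization* is a map $\theta\mapsto(C(\theta),\Omega(\theta))$ from an open convex subset $\Theta$ of a Euclidean space onto $\mathbb R^{p\times q}\times\mathbb S^q_{++}$, such that $L_n(C(\theta),\Omega(\theta))$ is convex in $\theta$ for all $X$ and $Y$.

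The map does not depend on the data. The dimension of $\Theta$ is unrestricted.

### 2.1 All convex parameterizations

Split $1,\dots,q$ into consecutive blocks. Let $\mathcal T$ be the space of block upper triangular matrices with symmetric diagonal blocks. Let $\mathcal T^+$ be the subset on which those blocks are positive definite. There are $2^{q-1}$ choices of blocks, and each gives $\dim\mathcal T=q(q+1)/2$.

**Theorem 1.** *For every convex parameterization there are a choice of blocks, an invertible matrix $P$, an affine map $\theta\mapsto(B,T)$ from $\Theta$ onto $\mathbb R^{p\times q}\times\mathcal T^+$, and a function $\Phi:\mathcal T^+\to\mathbb S^q_{++}$, such that*
$$C=BR^{-1},\qquad \Omega=R\,\Phi(T)^{-1}R^\top,\qquad R=PT, \tag{1}$$
*and the following hold.*

*(i) The function $z^\top\Phi(T)z$ is concave in $T$ for every $z\in\mathbb R^q$.*

*(ii) The function $\log\det\Phi(T)-2\log\det T$ is convex.*

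*(iii) The map $T\mapsto\Omega$ is a bijection from $\mathcal T^+$ to $\mathbb S^q_{++}$.*

*This bijection is a $C^1$ diffeomorphism, and $\Phi$ depends only on the diagonal blocks of $T$. Conversely, (1) and (i)–(iii) define a convex parameterization. Every choice of blocks and of $P$ occurs.*

Thus every convex parameterization writes the model as a block-recursive system
$$YPT=XB+\text{noise},$$
whose noise covariance is $\Phi(T)$. The familiar choices have $P=I$:

| Parameterization | Blocks | $\Phi(T)$ |
|---|---|---|
| $(C\Omega,\Omega)$ | one block | $T$ |
| $(C\Omega^{1/2},\Omega^{1/2})$ | one block | $I$ |
| Cholesky, $\Omega=TT^\top$ | $q$ blocks | $I$ |

Since $B=CR$ with $R$ invertible, *every* convex parameterization preserves the rank and the zero rows of $C$. Individual zeros behave differently.

**Corollary 1.** *Let $q\ge2$. In any convex parameterization, there is at most one response $j$ for which some set $\{\theta:C_{ij}(\theta)=0\}$ is convex. There is a convex parameterization in which these sets are convex for $j=1$ and all off-diagonal entries of $\Omega$ are coordinates.*

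The second part modifies Zhu's parameterization by using the factor obtained from $\Omega$ on replacing its first column with $e_1/(\Omega^{-1})_{11}$.

### 2.2 Conditional Gaussian graphical model

Fix a convex parameterization, and write $R(\Omega)$ for the factor in (1). Let $G$ be a graph on the responses, with degrees $d_j$ and average degree $\bar d$. Let $\mathbb S_G^+$ consist of the precision matrices whose off-diagonal entries vanish outside $G$. For $S\subseteq\{1,\dots,p\}\times\{1,\dots,q\}$, let $\mathcal C_S$ be the space of coefficient matrices supported on $S$. Define
$$\mathcal R=\operatorname{span}\{R(\Omega):\Omega\in\mathbb S_G^+\},\qquad
\mathcal B=\operatorname{span}\{CR:C\in\mathcal C_S,\ R\in\mathcal R\},$$
and put
$$\nu(S,G)=\dim\mathcal B,\qquad w_j(G)=\dim\{e_j^\top R:R\in\mathcal R\}.$$

The sparse model occupies $\nu(S,G)$ dimensions of $B$. One nonzero coefficient for response $j$ occupies $w_j(G)$ dimensions. We always have
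$$\nu(S,G)\le\sum_{(i,j)\in S}w_j(G), \tag{2}$$
with equality when each predictor affects at most one response.

Let $\bar w(G)$ be the average of the $w_j(G)$. Zhu's parameterization has $w_j(G)=1+d_j$, and hence $\bar w(G)=1+\bar d$.

**Theorem 2.** *Every convex parameterization has the following properties.*

*(a) There is a response $j$ such that $w_j(G)\ge1+d_j$ for every graph $G$.*

*(b) For every graph, $\bar w(G)\ge1+\bar d/2$.*

*(c) If $G$ has no cycle of length three or four, then $\bar w(G)\ge\bar d-\sqrt{\bar d}$.*

*For every chordal graph, a Cholesky parameterization attains equality in (b).*

Parts (b) and (c) hold even if the parameterization is chosen with knowledge of $G$. By (b), no choice improves on Zhu's average by a factor of two, and large cliques show that two cannot be replaced by a smaller constant. By (c), the possible improvement factor tends to one on graphs of growing degree without short cycles.

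## 3 Theory

A large dimension need not imply a large estimation error. Sparse vectors and low-rank matrices span their ambient spaces, yet convex penalties estimate them well. This section shows that no convex penalty overcomes the dimension $\nu(S,G)$.

Fix a convex parameterization, a nonempty pattern $S$ and a graph $G$. The true precision matrix $\Omega^0$ has graph exactly $G$. The true coefficient matrix $C^0$ lies in
$$\mathcal C_n=\{C\in\mathcal C_S:\ 1\le C_{ij}\le M_n\text{ for }(i,j)\in S\}.$$
For an estimator $\widehat\theta$, put $\widehat C=C(\widehat\theta)$ and $\widehat\Omega=\Omega(\widehat\theta)$. We use the error measure of Zhu [2020],
$$\operatorname{Error}(\widehat C)=\operatorname{Tr}\{(\widehat C-C^0)\Omega^0(\widehat C-C^0)^\top\}.$$

**Assumption (A1).** The dimensions $p,q$ are fixed, and $X$ is nonrandom with $X^\top X=nI$.

**Assumption (A2).** There are proper convex functions $\rho_n:\Theta\to(-\infty,\infty]$ such that $\widehat\theta$ minimizes $L_n+\rho_n$ with probability tending to one. They may depend on $X$, $S$, $G$ and $M_n$, but not on $Y$ or on the values of $C^0$ and $\Omega^0$.

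**Assumption (A3).** We have $\widehat C-C^0=O_p(n^{-1/2})$ and $\widehat\Omega-\Omega^0=O_p(\epsilon_n)$, where
$$n^{-1/2}\le\epsilon_n\to0,\qquad M_n/(\sqrt n\,\epsilon_n)\to\infty .$$

Assumptions (A2) and (A3) are required for each $\Omega^0$ with graph $G$, uniformly over $C^0\in\mathcal C_n$.

Assumption (A2) allows nonseparable penalties and convex constraints. It also covers a procedure with a nonconvex penalty that agrees with a fixed convex oracle problem with probability tending to one, which is the type of guarantee proved by Zhu [2020]. If $\widehat\Omega$ is root-$n$ consistent, (A3) allows $M_n$ to grow arbitrarily slowly.

**Theorem 3.** *Let $\nu=\nu(S,G)$. Under (A1)–(A3), for every $\Omega^0$ with graph $G$ and every $t>0$,*
$$\liminf_{n\to\infty}\ \sup_{C^0\in\mathcal C_n}\mathbb P\{n\operatorname{Error}(\widehat C)>t\}\ge\mathbb P(\chi^2_\nu>t), \tag{3}$$
*and*
$$\liminf_{n\to\infty}\ \sup_{C^0\in\mathcal C_n}n\,\mathbb E\operatorname{Error}(\widehat C)\ge\nu. \tag{4}$$

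*Bound (3) is attained. Under (A1), the minimizer of $L_n$ subject to $B\in\mathcal B$ and $R\in\mathcal R$ is root-$n$ consistent, and its scaled error $n\operatorname{Error}(\widehat C)$ converges in distribution to $\chi^2_\nu$, uniformly in $C^0\in\mathcal C_S$. For the maximum likelihood estimator over $\mathcal C_S\times\mathbb S_G^+$, the limit is $\chi^2_{|S|}$.*

We can now optimize over the parameterization as well as the penalty.

**Corollary 2.** *Let $1\le s\le p$ and $1\le q_0\le q$. Then*
$$\min_{\text{convex parameterizations}}\ \ \max_{|S|\le s,\ \max_jd_j<q_0}\nu(S,G)=s\,q_0,$$
*and $(C\Omega,\Omega)$ attains the minimum.*

Under (A1)–(A3), a convex likelihood formulation therefore multiplies the worst-case asymptotic error by $q_0$. The least favorable graph is a star, and all $s$ coefficients belong to its center.

## 4 Examples

Suppose that each response has the same number of predictors and that no predictor is shared. By (2) and Theorem 3, $\bar w(G)$ is the ratio of the best asymptotic error with a convex penalty to that of the nonconvex maximum likelihood estimator. Theorem 2 gives the following values.

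| Graph | Ratio for $(C\Omega,\Omega)$ | Best ratio over convex parameterizations |
|---|---|---|
| Tree, such as a chain or a single hub | $3-2/q$ | $2-1/q$ |
| Disjoint cliques of size $q_0$ | $q_0$ | $(q_0+1)/2$ |
| $d$-regular, no cycles of length 3 or 4 | $d+1$ | between $d-\sqrt d$ and $d+1$ |

If instead $S$ consists of complete rows, then $\nu(S,G)=|S|$ for every convex parameterization. This is the setting of Zhu's oracle theorem, and there convexity costs nothing in coefficient error.

## 5 Discussions

We have described all convex parameterizations of the Gaussian multivariate regression likelihood and measured their loss of entrywise sparsity. Zhu's parameterization can be improved for one chosen response, and by nearly a factor of two on some known graphs. Its worst case cannot be improved.

The results concern the likelihood. They do not cover the pseudo-likelihood and D-trace losses in Zhu [2020], or the multivariate square-root lasso [Molstad, 2022]. They also exclude parameterizations that depend on the data or cover only part of the model. Theorem 3 does not apply to general two-step estimators, and its sharp constant is proved only for a growing coefficient bound. The smallest value of $\bar w(G)$ for a general graph remains open.

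## Broader Impact

These are mathematical results about estimation methods, and we anticipate no direct societal effect.

---

# Supplementary Material

Throughout, $D$ denotes a derivative, and dots denote derivatives along a straight line. For $x\in\mathbb R^p$ and $y\in\mathbb R^q$, put
$$Q_{x,y}(\theta)=(y-C(\theta)^\top x)^\top\Omega(\theta)(y-C(\theta)^\top x).$$
Take all observations equal to $(tx,ty)$, and let $t=0$ or $t\to\infty$. This shows that a parameterization is convex if and only if
$$-\log\det\Omega(\theta)\ \text{ and all the functions }\ Q_{x,y}(\theta)\ \text{ are convex}. \tag{S1}$$

## Proof of Theorem 1

We use three lemmas, whose proofs are given at the end.

**Lemma 1.** *In a convex parameterization, $C$ and $\Omega$ have locally Lipschitz derivatives. The space $\mathcal V=\ker D\Omega(\theta)$ does not depend on $\theta$. For $v\in\mathcal V$ and $x\in\mathbb R^p$, the function $x^\top DC(\theta)[v]$ vanishes either everywhere or nowhere.*

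**Lemma 2.** *Every convex parameterization factors, through an affine surjection, into a convex parameterization on a set $\mathbb R^{p\times q}\times U$ of the form*
$$C(B,u)=BR(u)^{-1},\qquad\Omega(B,u)=\Omega(u).$$
*Here $R$ is affine, takes invertible values, and equals $I$ at some point. The map $\Omega:U\to\mathbb S^q_{++}$ is a bijection with injective derivative.*

**Lemma 3.** *Let $\mathcal L\subseteq\mathbb R^{q\times q}$ be an affine space of dimension $q(q+1)/2$, with direction space $\mathcal L_0$. Let $U$ be a connected component of the set of invertible matrices in $\mathcal L$. Suppose that*
$$\operatorname{Tr}\{(R^{-1}H)^2\}\ge0\qquad(R\in U,\ H\in\mathcal L_0). \tag{S2}$$
*Then $\mathcal L$ is a linear space. If $I\in U$, then $\mathcal L=P\mathcal TP^{-1}$ and $U=P\mathcal T^+P^{-1}$ for some choice of blocks and some invertible $P$.*

We start from Lemma 2. A continuously differentiable image of a space of smaller dimension has measure zero. Together with injectivity of $D\Omega$, this gives $\dim U=q(q+1)/2$. Hence $\Omega:U\to\mathbb S^q_{++}$ is a $C^1$ diffeomorphism.

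*Step 1: the noise covariance.* Put $\Phi=R^\top\Omega^{-1}R$, so that $Q_{x,0}=x^\top B\Phi^{-1}B^\top x$. For $x\ne0$,
$$-z^\top\Phi(u)z=\min_B\{Q_{x,0}(B,u)-2x^\top Bz\}.$$
Partial minimization preserves convexity, so $z^\top\Phi z$ is concave. By (S1), the function
$$\log\det\Phi-2\log|\det R|=-\log\det\Omega$$
is convex.

*Step 2: a derivative inequality.* Differentiate the last function twice, and use $\ddot R=0$ and $\ddot\Phi\preceq0$. We obtain
$$\operatorname{Tr}\{(\Phi^{-1}\dot\Phi)^2\}\le2\operatorname{Tr}\{(R^{-1}\dot R)^2\}. \tag{S3}$$
This holds almost everywhere by Rademacher's theorem, and then everywhere by continuity.

Define
$$A=\Omega^{-1/2}\dot RR^{-1}\Omega^{1/2},\qquad J=\Omega^{-1/2}\dot\Omega\,\Omega^{-1/2}.$$
The matrix $O=\Omega^{-1/2}R\Phi^{-1/2}$ is orthogonal. Differentiating $\Omega=R\Phi^{-1}R^\top$ gives
$$A+A^\top-J=O\,\Phi^{-1/2}\dot\Phi\,\Phi^{-1/2}O^\top .$$
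Thus (S3) reads $\|A+A^\top-J\|^2\le2\operatorname{Tr}(A^2)$. Expanding the square yields
$$\|A-J\|^2\le\tfrac12\|J\|^2. \tag{S4}$$

In particular, $\dot R=0$ implies $\dot\Omega=0$, so the affine map $R$ is injective. We identify $U$ with its image. It is an open convex subset of an affine matrix space $\mathcal L$ of dimension $q(q+1)/2$. Inequality (S3) gives (S2).

*Step 3: the boundary of $U$.* Suppose that $R_k\in U$ converges to an invertible matrix $R_*$. The concave functions $\operatorname{Tr}\Phi$ and $\log\det\Omega$ are bounded above on bounded subsets of $U$. Since
$$\Omega\succeq RR^\top/\operatorname{Tr}\Phi,$$
the smallest eigenvalue of $\Omega(R_k)$ is bounded away from zero. Its determinant is bounded above, so $\Omega(R_k)$ stays in a compact subset of $\mathbb S^q_{++}$.

The inverse of the map $\Omega$ is continuous, and therefore $R_*\in U$. So $U$ is a connected component of the invertible matrices in $\mathcal L$.

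*Step 4: conclusion.* Lemma 3 gives $U=P\mathcal T^+P^{-1}$. Replace $(B,R,\Phi)$ by $(BP,RP,P^\top\Phi P)$. This proves (1) and (i)–(iii), and leaves (S4) unchanged. A positive concave function on a whole line is constant, so $\Phi$ does not depend on the off-diagonal blocks of $T$.

For the converse, (1) gives
$$Q_{x,y}=\sup_z\{2(y^\top PT-x^\top B)z-z^\top\Phi(T)z\}.$$
This is convex by (i), and $-\log\det\Omega$ is convex by (ii).

Finally, for any blocks and any $P$, take $\Phi(T)=T_D$, the block diagonal part of $T$. Condition (i) is immediate. The function in (ii) is $-\log\det T_D$, which is convex. Condition (iii) is the existence and uniqueness of the block factorization
$$P^{-1}\Omega P^{-\top}=(TT_D^{-1})\,T_D\,(TT_D^{-1})^\top .$$
This completes the proof.

## Proof of Theorem 2

Partition the columns of $P$ according to the blocks. Define the *level* $m(j)$ of response $j$ as the first block in which the row $e_j^\top P$ is nonzero.

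Let $\mathcal Z_j$ be the space of vectors $z$ that are supported on the neighbors of $j$ and for which $P^{-1}z$ vanishes in all blocks numbered $m(j)$ or higher. Put $k_j=\dim\mathcal Z_j$. We first show that
$$w_j(G)\ge1+d_j-k_j. \tag{S5}$$

Let $z$ be supported on $j$ and its neighbors. At $\Omega=I$, take $J=e_jz^\top+ze_j^\top$ and $\dot R=DR(I)[J]$. Then $\dot R\in\mathcal R$. It suffices to show that the kernel of the linear map $z\mapsto e_j^\top\dot R$ lies in $\mathcal Z_j$.

If $e_j^\top\dot R=0$, then row $j$ of $A=\dot RR^{-1}$ is zero. Inequality (S4) becomes
$$4z_j^2+\|z_{-j}\|^2+\sum_{l\ne j}\|e_l^\top A-z_le_j^\top\|^2\le2z_j^2+\|z_{-j}\|^2 .$$
Hence $z_j=0$ and $A=ze_j^\top$, so $A^2=0$.

The matrix $P^{-1}AP=\dot TT^{-1}$ is block upper triangular. Its diagonal blocks are nilpotent. Each is a symmetric matrix times a positive definite matrix, hence diagonalizable, so each is zero. Thus $(P^{-1}z)(e_j^\top P)$ is strictly block upper triangular. Its block column $m(j)$ shows that $P^{-1}z$ vanishes in blocks $m(j)$ and higher. This proves (S5).

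*Parts (a) and (b).* If $z\in\mathcal Z_j$ and $m(l)\ge m(j)$, then
$$z_l=(e_l^\top P)(P^{-1}z)=0.$$
So $k_j$ is at most the number of neighbors of $j$ of strictly lower level. A response of lowest level has $k_j=0$ for every graph, which proves (a). Each edge is counted at most once, so $\sum_jk_j\le q\bar d/2$, which proves (b).

*Part (c).* Take $z\in\mathcal Z_j$ with $\|z\|<1$, and put $g_\pm=I\pm ze_j^\top$. The matrices $P^{-1}g_\pm P$ are block upper triangular with identity diagonal blocks. Multiplying $T$ on the left by them changes neither its diagonal blocks nor $\Phi(T)$. By (1),
$$R(g_\pm\Omega g_\pm^\top)=g_\pm R(\Omega).$$
Since $z_j=0$,
$$g_\pm(I-zz^\top)g_\pm^\top=I\pm(e_jz^\top+ze_j^\top)\in\mathbb S_G^+ .$$
Averaging over the two signs shows that $R(I-zz^\top)\in\mathcal R$. Replacing $z$ by $\sqrt t\,z$ and differentiating at $t=0$ gives $DR(I)[zz^\top]\in\mathcal R$.

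The injective map $DR(I)$ therefore sends two families into $\mathcal R$. The first consists of the symmetric matrices supported on $G$ and the diagonal, and has dimension $q+q\bar d/2$. The second consists of the matrices $zz^\top$ with $z$ in some $\mathcal Z_j$.

Choose $k_j$ coordinates on which $\mathcal Z_j$ projects bijectively. They show that the off-diagonal parts of the matrices $zz^\top$, $z\in\mathcal Z_j$, span at least $\binom{k_j}2$ dimensions. These parts are supported on pairs of neighbors of $j$. Such a pair is not an edge, because $G$ has no triangle. It has no second common neighbor, because $G$ has no four-cycle. The dimensions therefore add:
$$\sum_jw_j(G)\ge\dim\mathcal R\ge q+\frac{q\bar d}2+\sum_j\binom{k_j}2 .$$

If $\sum_jk_j(k_j-1)\ge q\bar d$, this gives $\bar w(G)\ge1+\bar d$. Otherwise Jensen's inequality gives $\bar k(\bar k-1)<\bar d$ for the average $\bar k$ of the $k_j$. Then $\bar k\le1+\sqrt{\bar d}$, and (S5) proves (c).

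*Equality for chordal graphs.* A chordal graph has an elimination order in which Cholesky factorization creates no new nonzero entry [Rose, 1970]. Number the responses in the reverse of that order. Then $\Omega=TT^\top$, with $T$ upper triangular and supported on $G$ and the diagonal. Hence $\sum_jw_j(G)\le q+q\bar d/2$. This completes the proof.

## Proof of Theorem 3

Write $\bar C=X^\top Y/n$ and $\widehat R=R(\widehat\Omega)$, and define
$$\Gamma=\sqrt n\,(\bar C-\widehat C)\,\widehat\Omega\,\widehat R^{-\top}.$$
By (A3), $\Gamma=O_p(1)$. We will show that its projection onto $\mathcal B$ is asymptotically independent of the noise.

*Step 1: comparison of two data sets.* Give $C^0$ independent entries on $S$, uniform on $[M_n/3,2M_n/3]$ and independent of $E$. Fix $V\in\mathcal C_S$ and a second precision matrix $\Omega'$ with graph $G$. Put $R^0=R(\Omega^0)$ and $R'=R(\Omega')$. Choose $t_n$ with
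$$\sqrt n\,\epsilon_n\ll t_n\ll M_n .$$
Alongside $Y=XC^0+E$, consider
$$Y_\pm=X(C^0\pm t_nV)+E',$$
where $E'$ is Gaussian noise with precision $\Omega'$, independent of $(C^0,E)$. For large $n$, all three coefficient matrices lie in $\mathcal C_n$. A subscript $\pm$ marks a quantity computed from $Y_\pm$.

With probability tending to one, optimality and convexity of $\rho_n$ give
$$DL_n(\widehat\theta)[\widehat\theta_\pm-\widehat\theta]+\rho_n(\widehat\theta_\pm)-\rho_n(\widehat\theta)\ge0 .$$
Add the same inequality with the two data sets interchanged. The penalties cancel, leaving
$$DL_n(\widehat\theta)[\widehat\theta_\pm-\widehat\theta]+DL_{n,\pm}(\widehat\theta_\pm)[\widehat\theta-\widehat\theta_\pm]\ge0. \tag{S6}$$

By (A1), the first term equals
$$-\langle(\bar C-\widehat C)\widehat\Omega,\dot C\rangle+\tfrac12\big\langle n^{-1}(Y-X\widehat C)^\top(Y-X\widehat C)-\widehat\Omega^{-1},\ \dot\Omega\big\rangle .$$
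Since $B$ and $R$ are affine in $\theta$, equation (1) gives
$$\dot C=(\widehat C_\pm-\widehat C)\widehat R_\pm\widehat R^{-1}.$$
Moreover, $\dot\Omega=O_p(1)$, because it is a continuous function of $(\widehat R,\widehat R_\pm)$ alone. By (A3), the second inner product is $O_p(\epsilon_n)$.

Treat the second term of (S6) in the same way and multiply by $\sqrt n$. This gives
$$\langle\Gamma_\pm,(\widehat C_\pm-\widehat C)\widehat R\rangle-\langle\Gamma,(\widehat C_\pm-\widehat C)\widehat R_\pm\rangle+O_p(\sqrt n\,\epsilon_n)\ge0 .$$
Here $\widehat C_\pm-\widehat C=\pm t_nV+O_p(n^{-1/2})$, while $\widehat R\to R^0$ and $\widehat R_\pm\to R'$ in probability. Put $\eta_\pm=\langle\Gamma_\pm,VR^0\rangle$ and divide by $t_n$. We obtain
$$\eta_--o_p(1)\le\langle\Gamma,VR'\rangle\le\eta_++o_p(1). \tag{S7}$$

*Step 2: averaging over translations.* The laws of $C^0+t_nV$ and $C^0-t_nV$ are at total variation distance $O(t_n/M_n)=o(1)$. The same holds for the laws of $\eta_+$ and $\eta_-$. Thus the bounded variable
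$$\delta_n=\arctan\eta_+-\arctan\eta_-$$
has mean tending to zero. By (S7), its negative part tends to zero in probability. Hence $\mathbb E|\delta_n|\to0$.

Since $\eta_\pm=O_p(1)$, it follows that $\eta_+-\eta_-=o_p(1)$. Therefore
$$\langle\Gamma,VR'\rangle=\eta_++o_p(1), \tag{S8}$$
where $\eta_+$ is a function of $(C^0,E')$.

*Step 3: the lower bound.* Matrices with graph exactly $G$ are dense in $\mathbb S_G^+$, and $R$ is continuous. So $\mathcal B$ has a basis of matrices of the form $VR'$. Apply (S8) to each, with all the auxiliary noise matrices jointly independent of $(C^0,E)$.

Put
$$Z=\sqrt n(\bar C-C^0)(\Omega^0)^{1/2},\qquad W=\sqrt n(\widehat C-C^0)(\Omega^0)^{1/2}.$$
The matrix $Z$ is a function of $E$ and has independent standard normal entries. Also $\|W\|^2=n\operatorname{Error}(\widehat C)$. For fixed $H\in\mathcal B$,
$$\langle\Gamma,H\rangle=\langle Z-W,\ H(R^0)^{-1}(\Omega^0)^{1/2}\rangle+o_p(1).$$
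Let $\Pi$ be the orthogonal projection onto the $\nu$-dimensional space $\mathcal B(R^0)^{-1}(\Omega^0)^{1/2}$. By (S8),
$$\Pi W=\Pi Z-\zeta_n+o_p(1),$$
with $\zeta_n$ independent of $Z$.

A centered Gaussian measure gives no more mass to a translated ball than to the centered ball of the same radius [Anderson, 1955]. Since $\|W\|\ge\|\Pi W\|$,
$$\liminf_n\mathbb P(\|W\|^2>t)\ge\mathbb P(\chi^2_\nu>t).$$
This probability is an average over $C^0\in\mathcal C_n$, so (3) follows. Integrating over $t$ and applying Fatou's lemma gives (4).

*Step 4: attainment.* The constraints $B\in\mathcal B$ and $R\in\mathcal R$ are affine in $\theta$. They define a closed subset of the model containing the truth. For $n\ge p+q$, the sublevel sets of $L_n(C,\Omega)$ are almost surely compact, so a constrained minimizer exists.

It satisfies $L_n(\widehat C,\widehat\Omega)\le L_n(C^0,\Omega^0)$. The set of pairs $(C-C^0,\Omega)$ satisfying this inequality depends on $Y$ only through $E$. To bound it, take $C^0=0$ and use natural parameters. The loss is then convex, its gradient at the truth is $O_p(n^{-1/2})$, and by (A1) its Hessian is positive definite and independent of $n$ and $Y$. The set therefore lies within $O_p(n^{-1/2})$ of $(0,\Omega^0)$. This proves uniform root-$n$ consistency.

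Given $\widehat\Omega$, the coefficient matrix ranges over $\mathcal B\widehat R^{-1}$. This space contains $C^0$, because $C^0\mathcal R\subseteq\mathcal B$. Consequently $(\widehat C-C^0)\widehat\Omega^{1/2}$ is the orthogonal projection of $(\bar C-C^0)\widehat\Omega^{1/2}$ onto $\mathcal B\widehat R^{-1}\widehat\Omega^{1/2}$. So $W=\Pi Z+o_p(1)$ uniformly in $C^0$, and the limit is $\chi^2_\nu$.

For the maximum likelihood estimator over $\mathcal C_S\times\mathbb S_G^+$, the same argument applies with $\mathcal C_S$ in place of $\mathcal B\widehat R^{-1}$. This completes the proof.

## Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Suppose that $\{C_{ij}=0\}$ is convex, and put $v=P^{-1}e_j$. For each $T$, the constraint places row $i$ of $B$ in the hyperplane $(T^{-1}v)^\perp$. If two of these hyperplanes differed, the hyperplane at the midpoint of the two values of $T$ would contain their sum, which is $\mathbb R^q$. So they all agree.

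Comparison with $T=I$ shows that $v$ is an eigenvector of every matrix in $\mathcal T^+$. Diagonal matrices force $v$ to be a multiple of some $e_l$. For $l>1$, some matrix in $\mathcal T^+$ has a nonzero $(1,l)$ entry, so $l=1$. Thus $e_j$ is proportional to $Pe_1$, which holds for at most one $j$.

For the second claim, take blocks of sizes $1$ and $q-1$, with $P=I$ and $\Phi=T_D$. Then
$$T=\begin{pmatrix}a&u^\top\\0&K\end{pmatrix},\qquad
\Omega=\begin{pmatrix}a+u^\top K^{-1}u&u^\top\\u&K\end{pmatrix},\qquad B_{i1}=aC_{i1},$$
which has the stated properties.

**Proof of Corollary 2.** Take $j$ from Theorem 2(a). Let $G$ be a star with center $j$ and $q_0-1$ leaves, with all other vertices isolated. Let $S=\{1,\dots,s\}\times\{j\}$. Then $\nu(S,G)=s\,w_j(G)\ge sq_0$. For $(C\Omega,\Omega)$, inequality (2) gives $\nu(S,G)\le sq_0$ for all admissible $S$ and $G$.

## Proofs of Lemmas 1–3

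**Proof of Lemma 1.** The convex functions $Q_{x,y}$ are locally Lipschitz. By polarization, so are $\Omega$ and $C\Omega$, and hence so is $C$. All estimates below are locally uniform in $\theta$.

Put
$$\Omega_\pm=\Omega(\theta\pm h),\qquad F_\pm=C(\theta\pm h)-C(\theta),\qquad\Delta=\Omega_++\Omega_--2\Omega(\theta).$$
Midpoint convexity of $Q_{x,y}$, with $y=C(\theta)^\top x+z$, gives
$$z^\top\Delta z-2x^\top\Big(\sum_\pm F_\pm\Omega_\pm\Big)z+x^\top\Big(\sum_\pm F_\pm\Omega_\pm F_\pm^\top\Big)x\ge0 \tag{S9}$$
for all $x$ and $z$. In particular, $\Delta\succeq0$. Concavity of $\log\det\Omega(\theta)$ and Taylor's formula for $\log\det$ give
$$0\ge\log\det\Omega_++\log\det\Omega_--2\log\det\Omega=\operatorname{Tr}(\Omega^{-1}\Delta)+O(\|h\|^2).$$
Thus $\Delta=O(\|h\|^2)$. The Cauchy–Schwarz inequality for the nonnegative form (S9) gives $\sum_\pm F_\pm\Omega_\pm=O(\|h\|^2)$. Hence $F_++F_-=O(\|h\|^2)$.

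A continuous function with second differences $O(\|h\|^2)$ is locally both semiconvex and semiconcave. It therefore has a locally Lipschitz derivative [Cannarsa and Sinestrari, 2004, Corollary 3.3.8]. This proves the first claim, and shows that second derivatives exist almost everywhere.

At such points, (S9) and concavity of $\log\det\Omega$ give, in every direction,
$$z^\top\ddot\Omega z-2x^\top(\ddot C\Omega+2\dot C\dot\Omega)z+2x^\top\dot C\Omega\dot C^\top x\ge0,\qquad
\operatorname{Tr}(\Omega^{-1}\ddot\Omega)\le\operatorname{Tr}\{(\Omega^{-1}\dot\Omega)^2\}.$$
Using Cauchy–Schwarz again, we obtain
$$\ddot\Omega\succeq0,\qquad\|\ddot\Omega\|\lesssim\|\dot\Omega\|^2,\qquad\|x^\top\ddot C\|\lesssim\|x^\top\dot C\|\,\|\dot\Omega\|. \tag{S10}$$

Suppose that a locally Lipschitz function $g$ on $\Theta$ satisfies $\|Dg\|\lesssim\|g\|$ almost everywhere. Then $\log(\|g\|^2+\epsilon)$ is locally Lipschitz, uniformly in $\epsilon>0$. So $g$ vanishes either everywhere or nowhere.

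Apply this first to $g=D\Omega[v]$. Cauchy–Schwarz for the forms $z^\top D^2\Omega[\cdot,\cdot]z$, together with (S10), gives
$$\|D^2\Omega[v,w]\|\lesssim\|D\Omega[v]\|\,\|w\|.$$
Hence $\mathcal V$ does not depend on $\theta$.

Now let $v\in\mathcal V$. By (S10), $D^2C[v,v]=0$. Apply the last bound in (S10) in direction $w+\lambda v$, divide by $\lambda$, and let $\lambda\to\infty$. This gives
$$\|x^\top D^2C[v,w]\|\lesssim\|x^\top DC[v]\|\,\|w\|.$$
Taking $g=x^\top DC[v]$ completes the proof.

**Proof of Lemma 2.** The fiber $\{\theta:\Omega(\theta)=\Omega_1\}$ is the set of minimizers of the convex function
$$\operatorname{Tr}(\Omega_1^{-1}\Omega(\theta))-\log\det\Omega(\theta).$$
It is therefore convex. By Lemma 1, it has the form $(\theta+\mathcal V)\cap\Theta$. Within a fiber, $\Delta=0$ in (S9), which forces $F_++F_-=0$. So $C$ is affine on each fiber, and by hypothesis it maps the fiber onto $\mathbb R^{p\times q}$.

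By Lemma 1, the kernel $\mathcal K$ of $DC(\theta)$ on $\mathcal V$ does not depend on $\theta$. Both $C$ and $\Omega$ are constant along $\mathcal K$. Passing to the quotient by $\mathcal K$ gives another convex parameterization, so we may assume $\mathcal K=0$.

On each fiber, $C$ is now the restriction of an affine bijection from $\theta+\mathcal V$ to $\mathbb R^{p\times q}$. This restriction is onto, so the fiber is all of $\theta+\mathcal V$. Thus $\Theta=\mathcal V\times U$, and $\Omega$ is a bijection on $U$ with injective derivative.

Fix $u_0\in U$, and use the linear part of $C$ on its fiber to identify $\mathcal V$ with $\mathbb R^{p\times q}$. Then
$$C(b,u)=\Lambda_u(b-b_0(u)),$$
where $\Lambda_u$ is an invertible linear map and $\Lambda_{u_0}$ is the identity.

By Lemma 1, $x^\top b=0$ implies $x^\top\Lambda_ub=0$. Taking $x=e_i$ shows that row $i$ of $\Lambda_ub$ depends only on row $i$ of $b$. Taking $x=e_i-e_l$ shows that all rows undergo the same linear map. Hence $\Lambda_ub=bR(u)^{-1}$ for an invertible matrix $R(u)$, with $R(u_0)=I$.

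For $x\ne0$, the set
$$\{Q_{x,y}=0\}=\{(b,u):x^\top b=x^\top b_0(u)+y^\top R(u)\}$$
is convex. Its image under $(b,u)\mapsto(u,x^\top b)$ is the graph of $u\mapsto x^\top b_0(u)+y^\top R(u)$. A map with a convex graph is affine. Varying $x$ and $y$ shows that $b_0$ and $R$ are affine. Setting $B=b-b_0(u)$ completes the proof.

**Proof of Lemma 3.** We use induction on $q$. The case $q=1$ is immediate. Multiplying $\mathcal L$ on the left by the inverse of an element of $U$, we may assume $I\in U$. Conjugation preserves the hypotheses.

*Step 1: a direction with distinct real eigenvalues.* The form $\beta(H,K)=\operatorname{Tr}(HK)$ is nondegenerate, and it is negative definite on skew-symmetric matrices. So a subspace on which $\beta(H,H)\ge0$ has dimension at most $q(q+1)/2$. By (S2), $\mathcal L_0$ attains this bound. It follows that $\beta(K,K)\le0$ on its $\beta$-orthogonal complement $\mathcal L_0^\perp$, since otherwise we could enlarge $\mathcal L_0$.

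Let $\mathcal U$ be the upper triangular matrices. Then $\mathcal U^\perp$ consists of the strictly upper triangular matrices. Suppose that a diagonal matrix $\Delta$ is orthogonal to $\mathcal L_0\cap\mathcal U$. Then $\Delta+K\in\mathcal L_0^\perp$ for some $K\in\mathcal U^\perp$, and
$$\operatorname{Tr}(\Delta^2)=\operatorname{Tr}\{(\Delta+K)^2\}\le0.$$
Thus $\Delta=0$. Consequently every diagonal occurs among the matrices of $\mathcal L_0\cap\mathcal U$.

In particular, $\mathcal L_0$ contains a matrix with eigenvalues $1,1/2,\dots,1/q$. After conjugation, we may assume that
$$H_0=\operatorname{Diag}(1,1/2,\dots,1/q)\in\mathcal L_0 .$$
For $0\le t<1$, the matrix $R_t=I-tH_0=\operatorname{Diag}(1-t,\Lambda_t)$ lies in $U$. The limit $\Lambda_1$ is positive definite.

*Step 2: a dimension count.* Write matrices as
$$[a,r,c,M]=\begin{pmatrix}a&r^\top\\c&M\end{pmatrix},$$
and define
$$\mathcal E=\{(r,c):[0,r,c,M]\in\mathcal L_0\text{ for some }M\},\qquad
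\mathcal L'=\{M:[0,0,0,M]\in\mathcal L_0\}.$$
For $H=[0,r,c,M]\in\mathcal L_0$,
$$0\le\operatorname{Tr}\{(R_t^{-1}H)^2\}=\frac{2r^\top\Lambda_t^{-1}c}{1-t}+\operatorname{Tr}\{(\Lambda_t^{-1}M)^2\}.$$
Letting $t\to1$ gives $r^\top\Lambda_1^{-1}c\ge0$ on $\mathcal E$. So $\mathcal E$ meets $\{r=-c\}$ only at zero, and $\dim\mathcal E\le q-1$.

Also $\operatorname{Tr}(M^2)\ge0$ on $\mathcal L'$, so $\dim\mathcal L'\le q(q-1)/2$. Since
$$1+\dim\mathcal E+\dim\mathcal L'=q(q+1)/2,$$
both bounds are equalities.

*Step 3: Schur complements.* Take $R=[a,r,c,M]\in U$ with $a\ne0$, and vary $M$ by elements of $\mathcal L'$. The Schur complement $K=M-cr^\top/a$ ranges over an affine space of dimension $q(q-1)/2$.

The matrix $R$ is invertible exactly when $K$ is, and the lower right block of $R^{-1}$ is $K^{-1}$. So the component of the initial $K$ corresponds to a subset of $U$ and inherits (S2). By induction, this affine space is linear. In other words,
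$$M-cr^\top/a\in\mathcal L'. \tag{S11}$$

Because $I$ and $H_0$ are diagonal, the map $[a,r,c,M]\mapsto(a,r,c)$ sends $\mathcal L$ onto $\mathbb R\times\mathcal E$. The class of $M$ modulo $\mathcal L'$ is an affine function $\mu(a,r,c)$. By (S11),
$$a\,\mu(a,r,c)=cr^\top\pmod{\mathcal L'}$$
on an open set. Both sides are polynomials, so the identity holds everywhere. Setting $a=0$ gives $cr^\top\in\mathcal L'$, and then $\mu=0$. Hence
$$\mathcal L=\{[a,r,c,M]:a\in\mathbb R,\ (r,c)\in\mathcal E,\ M\in\mathcal L'\}. \tag{S12}$$
In particular, $\mathcal L$ is linear.

Apply the induction hypothesis to the slice through $I$. After conjugating the last $q-1$ coordinates, we may assume that $\mathcal L'$ is the full space of block upper triangular matrices with symmetric diagonal blocks, for some choice of blocks. For all $(r,c)\in\mathcal E$ we then have
$$cr^\top\in\mathcal L',\qquad r^\top c\ge0. \tag{S13}$$
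The inequality is (S2) at $R=I$ and $H=[0,r,c,0]$.

*Step 4: inserting the first coordinate.* Split $r$ and $c$ according to the blocks of $\mathcal L'$. Let $i$ be the last block in which $c$ is not identically zero on $\mathcal E$, with $i=0$ if there is none. Let $j$ be the first block in which $r$ is not identically zero, with $j=\infty$ if there is none. If both blocks exist, some element of $\mathcal E$ has $c_i\ne0$ and $r_j\ne0$. So (S13) gives $i\le j$.

Suppose that $i<j$. Then $c$ is supported on blocks up to $i$, and $r$ on blocks after $i$. The space of all such pairs has dimension $q-1$, so it equals $\mathcal E$. Move the first coordinate to a new singleton block immediately after block $i$. Then (S12) has the required form.

Suppose that $i=j$, and let $\mathcal E_i$ be the space of pairs $(r_i,c_i)$ arising from $\mathcal E$. On it, $r_i^\top c_i=r^\top c\ge0$. So the map $(r_i,c_i)\mapsto z=r_i+c_i$ is injective. As $\dim\mathcal E=q-1$, this map must be bijective, and the earlier blocks of $c$ and the later blocks of $r$ must be unrestricted.

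By (S13), $c_ir_i^\top$ is symmetric, so $r_i$ and $c_i$ are linearly dependent. Every nonzero vector is therefore an eigenvector of the linear map $z\mapsto r_i$. Hence $r_i=\alpha z$ and $c_i=(1-\alpha)z$ for a constant $\alpha$. Neither vanishes identically, and $r_i^\top c_i\ge0$, so $0<\alpha<1$. Conjugating by a rescaling of the first coordinate makes $r_i=c_i$. Adding that coordinate to block $i$ puts (S12) in the required form.

Finally, the component of $I$ among the invertible matrices in $\mathcal T$ is $\mathcal T^+$. This completes the proof.
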